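# Square-Root Bounds on Knitted-Tree Labels for Checking Equality Assertions on Data Trees

Claude

*Autonomous unpublished manuscript*

The knitted-tree method verifies tree-manipulating programs whose executions can be logged with a bounded number of frames per node, and it takes assertions in the form of symbolic data-tree automata (SDTAs). This paper asks whether such programs can check such assertions. We consider SDTAs that compare keys for equality, and *two-sided* assertions, which have an SDTA both for themselves and for their negation. The answer is negative. For every $\varepsilon>0$, some two-sided assertion on binary trees requires $\Omega(N^{1/2-\varepsilon})$ frames at a node in the worst case, on inputs with at most $N$ nodes. This holds for programs that only copy keys and test them for equality, and for programs that compute arbitrarily on $O(\log N)$-bit words. For the first class the exponent is optimal: every two-sided assertion can be checked with $O(\sqrt N)$ frames per node, provided that the program may do its bookkeeping in an unbounded integer. Likewise, $O(N^{3/2})$ equality tests always suffice, and this exponent cannot be lowered.

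## 1 Introduction

A verification method usually restricts both the programs it analyzes and the assertions it understands. It is useful to know how the two restrictions relate. In particular, when an assertion is turned into executable code, such as an input validator, one would like that code to remain within reach of the method.

This paper studies the question for the method of Faella and Parlato [7, 8]. They encode an execution as a **knitted-tree**, a copy of the input tree whose node labels log the steps taken at each node. Their procedure can certify a program only if one label size suffices for all inputs. Assertions are given as SDTAs [6]. A precondition needs an automaton for the property, and a postcondition needs one for its negation. An assertion placed between two code segments, as in the deductive use proposed in [7, §10], therefore needs both. We call such an assertion **two-sided**.

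*Can every two-sided assertion be decided by a program with bounded labels?* There are reasons to expect so. Over finite data, one traversal evaluates any tree automaton. Over lists with equality tests, two-sided properties are deterministic if the automata do not guess keys [12]. In the opposite direction, a program over equality and finite sorts that has bounded labels can only decide a two-sided property, because its labels can serve as automaton states.

We show that the answer is negative on trees, even when the automata store a single key and only test equality. For every $\varepsilon>0$ we construct an assertion that requires labels of size $\Omega(N^{1/2-\varepsilon})$. This **lower bound** applies to two classes of programs. *Key-abstract* programs only copy keys and test them for equality, but may use any other data. *Word* programs may order, add or hash keys, but work on $O(\log N)$-bit values. Since the assertion can be decided in time $O(N\log N)$ with ordered keys, running time does not explain the second bound. If both automata must be unambiguous, we still obtain $\Omega(N^{0.16})$.

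The proof rests on Boolean functions of a matrix that have **thin certificates**, which read at most one entry per column. We associate columns with subtrees. An automaton guesses a certificate and sends one key into each subtree, whereas a program must send many, and this overhead multiplies at every level. We construct such functions with nearly quadratic decision-tree complexity in the number of columns.

We then prove a matching **upper bound** for key-abstract programs. Every two-sided equality assertion is decided with $O(N^{3/2})$ key comparisons and labels of size $O(\sqrt N)$, however many keys the automata store. The program keeps its notes in an unbounded integer and applies computable functions to it. We do not prove a matching upper bound for word programs.

*Organization of the paper.* §2 fixes notation, and §3 recalls knitted-trees and states the problem. §4 constructs the Boolean functions, which §5 turns into assertions. The lower bounds are proved in §6 and the upper bound in §7. Related work is discussed in §8, and §9 concludes.

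## 2 Preliminaries

This section recalls data trees and their automata in §2.1, and decision trees in §2.2. We write $[j]$ for $\{1,\dots,j\}$. Logarithms are in base 2.

### 2.1 Data-Trees and Equality SDTAs

**Data-trees.** A $k$-ary tree is a nonempty, finite, prefix-closed subset of $[k]^*$. In a *data tree*, each node carries a *tag* from a fixed finite set and a fixed number of *key fields* with values in $\mathbb N$.

*Definition 2.1.* A state of an **equality SDTA** consists of an element of a finite set and $s$ keys. A *run* assigns a state to every node so that a transition constraint holds between the data of the node, its state, and the states of its children (**nil** for a missing child). The run is *accepting* if the state of the root satisfies a final constraint. Both constraints are quantifier-free, and keys occur in them only in equalities between variables. The automaton is *unambiguous* if no tree has two accepting runs. A set of data trees is **two-sided** if both it and its complement are accepted by equality SDTAs. □

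### 2.2 Decision Trees

For a total Boolean function $f$, let $D(f)$ be the least depth of a decision tree computing $f$. Let $Z(f)$ be the least number such that some decision tree for $f$ receives at most $Z(f)$ answers 0 on every branch. A *certificate* is a partial input on whose completions $f$ is constant.

We write $f\circ g$ for $f$ applied to copies of $g$ on disjoint variables, and $g^d$ for the $d$-fold composition of $g$. We use the identity $D(f\circ g)=D(f)D(g)$, which holds for all total Boolean functions [14, 16].

## 3 Programs, Knitted-Trees, and the Label-Size Problem

This section lists the properties of the encoding that we need and states the problem.

**Programs.** We use the language of [7, §3]. It has pointer and data variables, assignments, conditionals, loops, **new** and **free**, over a many-sorted data theory. An execution starts with a pointer to the root of the input tree. Programs may give the nodes additional pointer and data fields.

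A program *decides* a set $L$ if every execution on every input terminates without error, with a designated Boolean variable telling whether the input is in $L$. Uninitialized data are the only source of non-determinism. In the lower bounds we give them fixed default values, using 0 for keys.

**Knitted-trees.** The *backbone* of an $(m,n)$-knitted-tree is the input tree, padded with *spare* leaves so that each input node has $k+m$ children. Spare leaves host allocated nodes. The label of a node is a *log* of at most $n$ *frames*. An execution pushes frames one at a time, starting at the root, and the resulting sequence is the *lace*. The encoding of [7, §4] has the following properties.

- **(K1)** Every instruction pushes at least one frame. Consecutive frames lie at equal or adjacent nodes. The data of a node are accessed only while the lace is at that node.
- **(K2)** An instruction moves the lace along at most two simple paths, towards nodes that the instruction refers to. It pushes $O(1)$ frames on each node of these paths.
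- **(K3)** The log holding the last frame determines the node that receives the next frame, and the logs of these two nodes determine that frame (see [7, Lemma 4.3]). A frame consists of the data variables, the data of its node, and control information. Given the frames below it, the control information takes $O(\log n)$ bits.

*Definition 3.1.* The **label size** $\mathit{lab}_P(N)$ of a program $P$ is the least $n$ such that, for some $m$, no execution on an input with at most $N$ nodes overflows a log or runs out of spare leaves. It is infinite if no such $n$ exists. □

The procedure of [7, §8] certifies memory safety on all inputs only if $\mathit{lab}_P$ is bounded.

*Definition 3.2.* A program is **key-abstract** if keys are held only in key variables and key fields, and are only copied and tested for equality with each other. Its other sorts and operations are arbitrary.

A **word program** may apply any operations to any data. However, on inputs with at most $N$ nodes and keys at most $N^5$, its execution from default values only handles values of $O(\log N)$ bits, in a fixed encoding. □

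PROBLEM 1 (LABEL-SIZE PROBLEM). *How fast must $\mathit{lab}_P$ grow if $P$ decides a two-sided set?*

## 4 Gates: Boolean Functions with Thin Certificates

This section constructs the functions from which our assertions are built.

*Definition 4.1.* A partial matrix is **thin** if it specifies at most one entry in each column. A function $g:\{0,1\}^{t\times c}\to\{0,1\}$, on matrices with $t$ rows and $c$ columns, is a **gate** if:

- **(G1)** every matrix extends a thin certificate of $g$;
- **(G2)** some restriction of $g$ to two entries is their OR or their NOR.

The *exponent* of $g$ is $\alpha(g)=\log(D(g)/c)\,/\log(ct)$. □

*Example 4.2.* The following function is due to Abbott, Mhalla and Pocreau [1], who show that $D(g)=4$. Arrange its inputs in two rows $y_1y_2y_3$ and $z_1z_2z_3$. If the first row is constant, return its value. Otherwise there is exactly one $i$ with $y_{i+1}=0$ and $y_{i+2}=1$, with indices modulo 3, and we return $z_i$.

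The eight certificates $y=000$, $y=111$ and $(z_i,y_{i+1},y_{i+2})=(b,0,1)$ are thin, and every matrix extends exactly one of them. Fixing $y_3=0$ and $z=111$ leaves $y_1\vee y_2$. Hence $g$ is a gate with $\alpha(g)=\log(4/3)/\log 6>0.16$. □

### 4.1 The construction

Let $t=2^\ell\ge 2$, and identify the rows with $\mathbb F_2^\ell$. We first define a function $G$ on matrices with two kinds of columns.

**Flags.** There are $32t$ *flag columns*, indexed by $(z,\beta,h)\in\mathbb F_2^\ell\times\mathbb F_2\times[16]$. Their entries are bits, called *flags*. For a row $j$, let $S_j$ be the set of flag columns with $\langle z,j\rangle=\beta$. Then
$$|S_j|=16t,\qquad |S_{j'}\setminus S_j|=8t\quad\text{for } j'\ne j .$$

**Arrows.** There are $7(t-1)$ *arrow columns*. An entry of row $j$ in such a column is an *arrow*. It consists of a *name* $(j',e)$, where $j'\neq j$ is a row and $e\in[7]$, and a *target column* $i\in S_{j'}\setminus S_j$. The arrow *points at* the flag $(j',i)$. Each row has exactly as many arrows as it has possible names.

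**Faults.** A *fault* of row $j$ is any of the following sets of entries:

- **(F1)** a flag of row $j$ that lies in $S_j$ and equals 0;
- **(F2)** two arrows of row $j$ with the same name or the same target column;
- **(F3)** an arrow of row $j$ and the flag it points at, if that flag equals 1.

A fault occupies at most two columns, with one entry in each. We let $G=1$ if and only if some row has no fault.

### 4.2 Properties of the construction

LEMMA 4.3. *Every matrix extends a thin certificate of $G$.*

PROOF. Suppose that row $j$ has no fault. Its flags in $S_j$, its arrows, and the flags they point at form a certificate. This certificate is thin because the target columns are distinct and lie outside $S_j$.

Now suppose that every row has a fault. Call two faults *disjoint* if they share no column. It suffices to choose one fault per row so that the chosen faults are pairwise disjoint.

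Let $\nu\ge1$ be the largest number such that every row has $\nu$ pairwise disjoint faults. Let $j^*$ be a row that does not have $\nu+1$. Take $\nu$ disjoint faults of $j^*$, and let $W$ be the set of their columns. Then $|W|\le2\nu$, and every fault of $j^*$ meets $W$.

Call an arrow of $j^*$ *good* if neither its own column nor its target column is in $W$. The arrows of $j^*$ whose own column is outside $W$ have distinct names and distinct target columns, since otherwise a fault (F2) would avoid $W$. Hence at most $|W|$ arrows are not good, and all but at most $2\nu$ of the names available to $j^*$ are carried by good arrows. A good arrow with name $(j,e)$ points at a 0, since otherwise a fault (F3) would avoid $W$. This 0 is a fault (F1) of row $j$.

We grow a set $H$ of rows, each with a chosen fault, keeping these faults pairwise disjoint. Let $U$ be the set of their columns, so that $|U|\le2|H|$. Initially $H=\{j^*\}$, with any fault. A name is *lost* if it is not carried by a good arrow whose target column is outside $U$. At most $2\nu+2|H|$ names are lost, and a lost name remains lost as $H$ grows.

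Suppose that all seven names $(j,e)$ of some row $j\notin H$ are lost. The same holds for the rows of $H\setminus\{j^*\}$, which were added for this reason. Thus
$$7|H|\le 2\nu+2|H|,\qquad\text{and so}\qquad |U|\le 2|H|\le \tfrac45\nu<\nu .$$
One of the $\nu$ disjoint faults of $j$ therefore avoids $U$. We choose it and add $j$ to $H$.

When the process stops, each row outside $H$ has a name that is not lost. For that row we choose the 0 pointed at by the corresponding good arrow. These flags lie in distinct columns outside $U$. □

LEMMA 4.4. *Every decision tree that computes $G$ by querying entries has depth greater than $t^2/4$.*

PROOF. Declare $t/2$ rows *dead* and the others *live*. For each live row, prepare $t/2$ arrows with distinct target columns and with the names $(j',1)$, for $j'$ dead.

The adversary treats the first $t/2$ queries to each live row specially. It answers a flag with 1, and an arrow with the next prepared arrow. Every other flag query is answered with 0, and every other arrow query arbitrarily. After at most $t^2/4$ queries, some live row $j$ has received at most $t/2$ of them. We show that both values of $G$ are still possible.

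If all unqueried flags are set to 0, each row contains at most $t/2$ flags equal to 1. Every row then has a fault (F1), and $G=0$.

Alternatively, set the unqueried flags of row $j$ to 1 and all other unqueried flags to 0. The arrows already revealed in row $j$ point into dead rows, and hence at zeros. Give the remaining arrows of row $j$ the unused names, one at a time. For the name $(j',e)$, pick a column of $S_{j'}\setminus S_j$ that is not yet a target of row $j$ and in which row $j'$ has a 0. Fewer than $7t+t/2$ of the $8t$ candidates are excluded, so this is possible. Row $j$ then has no fault, and $G=1$. □

*Main result of the section.* It remains to encode the arrows in binary.

THEOREM 4.5. *For every power of two $t\ge2$, there is a gate $g$ with $t$ rows, $c=O(t\log t)$ columns, and $D(g)>t^2/4$. Consequently, for every $\varepsilon>0$ some gate has exponent greater than $1/2-\varepsilon$.*

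PROOF. In each row, fix a surjection from bit strings of length $b=\lceil\log(56t^2)\rceil$ onto the possible arrows. Replace each arrow column by $b$ Boolean columns, and call the resulting function $g$. Thin certificates remain thin, so (G1) follows from Lemma 4.3. After fixing one code for each arrow, a query to a bit can be answered by querying the whole entry. Lemma 4.4 thus gives $D(g)>t^2/4$.

For (G2), take the second completion in the proof of Lemma 4.4, with no queries made. Leave free two flags pointed at by arrows of row $j$. Every other row keeps a fault (F1), and row $j$ has no fault exactly when both free flags are 0.

Finally, $D(g)/c=\Omega(t/\log t)$ and $ct=O(t^2\log t)$, so $\alpha(g)\ge1/2-o(1)$ as $t$ grows. □

## 5 From Gates to Two-Sided Assertions

This section associates a set $L_g$ of binary data trees with each gate $g$ that has $t$ rows and $c\ge2$ columns.

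### 5.1 The assertion

An *expression* $E$ assigns a bit $E(a)$ to every key $a$. There are two kinds.

- A *list* is a nonempty sequence of *cells*, each holding a key. Here $E(a)=1$ if and only if $a$ occurs in it.
- A *compound* is a tuple $(\Delta_1,E_1,\dots,\Delta_c,E_c)$. Each $E_i$ is an expression, and each *dictionary* $\Delta_i$ is a nonempty sequence of records $(j,x,y)$, with $j\in[t]$ and keys $x,y$. Here $E(a)=g(M)$, where $M_{j,i}=E_i(y)$ for the first record of the form $(j,a,y)$ in $\Delta_i$, and $M_{j,i}=0$ if there is no such record.

A pair $(a,E)$ is stored as a binary tree with two key fields per node. The root holds $a$ and has $E$ as its left subtree. Lists and dictionaries are chains of left children, with one cell or record per node. A compound is a chain of $c$ nodes linked by right edges. The left subtree of its $i$th node is $\Delta_i$ followed by $E_i$. Tags give the kind of each node and the index $i$ or $j$. Unused key fields are ignored.

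Let $L_g$ be the set of trees that store a pair $(a,E)$ with $E(a)=1$.

A subexpression is only ever evaluated on keys recorded in the dictionary just above it. Tabulating these values bottom-up takes $O(N)$ lookups, so $L_g$ can be decided in time $O(N\log N)$ using the order of the keys.

LEMMA 5.1. *Both $L_g$ and its complement are accepted by equality SDTAs with one key per state. For the gate of Example 4.2, both automata can be chosen unambiguous.*

PROOF. Fix a family $\Gamma$ of thin certificates such that every matrix extends one of them. For $b\in\{0,1\}$, we describe from the root downwards an automaton that checks $E(a)=b$ on well-formed trees. A state holds a key, and either a claim about that key or the mark *idle*. Children inherit the key unless stated otherwise. Idle nodes check nothing and have idle children.

The state of the root holds $a$, and its child receives the claim "the value is $b$". A list verifies such a claim by comparing the key with its cells in order.

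A compound chooses $\gamma\in\Gamma$ certifying the claimed value and passes $\gamma$ along its $c$ nodes. If $\gamma$ has no entry in column $i$, then $\Delta_i$ is idle. Otherwise $\gamma$ has exactly one, say $M_{j,i}=b'$, and $\Delta_i$ receives the claim $(j,b')$.

A dictionary passes this claim down to the first record $(j,x,y)$ in which $x$ equals the key. There the key becomes $y$, and the claim "the value is $b'$" is forwarded to $E_i$. If no record matches, the automaton requires $b'=0$ and makes $E_i$ idle.

By induction on expressions, a claim extends to a run exactly when it is true. Well-formedness depends only on shape and tags, so a deterministic finite tree automaton decides it. We intersect both automata with this test. For the complement, we add a disjoint copy of the test that accepts the ill-formed trees and keeps the first key of the root in all its states.

The only choice in a run is that of $\gamma$. In Example 4.2, each matrix extends exactly one member of $\Gamma$, so accepting runs are unique. □

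### 5.2 The hard inputs

Fix $d\ge2$. Take distinct nonzero keys $a_{u,\sigma}$, for $u\in[c]^h$, $\sigma\in[t]^h$ and $0\le h\le d$. For $|u|=d$, let $E_u$ be a list of $2t^d$ cells. For $|u|<d$, let $E_u$ be the compound whose $i$th expression is $E_{ui}$ and whose $i$th dictionary consists of the records
$$(j,\;a_{u,\sigma},\;a_{ui,\sigma j})\qquad\text{for }\sigma\in[t]^{|u|},\ j\in[t].$$
A *$d$-input* stores the key and the expression indexed by empty words, with 0 in all unused fields.

For $|u|=|\sigma|=d$, let the bit $z_{u,\sigma}$ tell whether $a_{u,\sigma}$ occurs in the list $E_u$. There are $p=(ct)^d$ such bits. When a compound $E_u$ is evaluated on $a_{u,\sigma}$, entry $(j,i)$ of its matrix is $E_{ui}(a_{ui,\sigma j})$. Therefore
$$\text{a $d$-input belongs to } L_g \iff g^d(z)=1. \tag{1}$$
All $d$-inputs have the same shape and tags, and $N_d=\Theta(p)$ nodes. Since $N_{d+1}=O(N_d)$, it suffices to prove our lower bounds for $N=N_d$. Note that $(D(g)/c)^d=p^{\alpha(g)}$.

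## 6 Lower Bounds on Label Size

This section treats key-abstract programs in §6.1 and word programs in §6.2. Hidden constants depend on $g$ and on the program.

### 6.1 Key-Abstract Programs

LEMMA 6.1. *A key-abstract program $P$ that decides $L_g$ makes $\Omega(N^{1+\alpha(g)})$ key comparisons on some input with at most $N$ nodes. Moreover, $\mathit{lab}_P(N)=\Omega(N^{\alpha(g)})$.*

PROOF. Every key held by $P$ originates in an input field or is the default key. We identify a comparison with the pair of origins of its operands. On $d$-inputs, the outcomes of the comparisons determine the course of the execution.

We build a decision tree for $g^d$ that simulates $P$. Initially every list cell is *blank*, meaning that it holds a nonzero key occurring nowhere else. Comparisons are answered according to the current contents of the tree.

For $|u|=|\sigma|=d$, the key $a_{u,\sigma}$ occurs in exactly one field outside the lists. As soon as this field has been compared with $t^d$ distinct cells of $E_u$, we query $z_{u,\sigma}$. If the answer is 1, we place $a_{u,\sigma}$ in a blank cell of $E_u$ that has not been compared with the field. Such a cell exists, because $E_u$ has $2t^d$ cells and fewer than $t^d$ of them have been filled.

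This change affects no earlier outcome. The simulation is thus always an execution of $P$ on the current $d$-input. Since that input changes finitely often, the simulation terminates. At the end, each unqueried bit can be left 0, or made 1 by the same placement, without affecting the execution. By (1), the decision tree computes $g^d$. On some branch it makes at least $D(g)^d$ queries, and there $P$ makes at least
$$D(g)^d\,t^d=p^{1+\alpha(g)}$$
distinct comparisons.

Let $n=\mathit{lab}_P(N_d)$. Split the lace of this execution into *stays*, which are maximal sequences of consecutive frames at one node. By (K1), only $O(1)$ keys are accessible during a stay, so it accounts for $O(1)$ distinct comparisons. There are at most $nN_d$ stays at input nodes, and each stay at a spare leaf directly follows one of them. Hence $p^{1+\alpha(g)}=O(nN_d)$. □

### 6.2 Word Programs

For word programs we bound the information that crosses the edges entering the lists. The next lemma is a simple form of the lifting theorem of Loff and Mukhopadhyay [13]. We include a proof, which uses the thickness method of Raz and McKenzie [15].

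LEMMA 6.2. *Let $p$ be large enough, $q=p^3$, and $f:\{0,1\}^p\to\{0,1\}$. Alice holds $x\in[q]^p$ and Bob holds $y\in[q]^p$. Let $z_i=1$ if and only if $x_i=y_i$. If a deterministic protocol computes $f(z)$ with at most $C$ bits, then $Z(f)\le2C$.*

PROOF. Let $\tau=\lceil p\log q\rceil+2$, so that $q\ge8p\tau$ for large $p$. For $S\subseteq[q]^I$ and $i\in I$, let $S_{-i}$ be the projection of $S$ that deletes coordinate $i$. Its nonempty fibers are the *$i$-lines* of $S$. Call $S$ *thick* if it is nonempty and all its lines have at least $\tau$ points.

The decision tree maintains a node of the protocol, the set $I$ of unqueried indices, a thick set $S\subseteq[q]^I$, and two extensions $x(w),y(w)\in[q]^p$ of each $w\in S$. The invariant is that, for all $w,w'\in S$, the pair $(x(w),y(w'))$ reaches the current node and agrees with the answers received. Initially $S=[q]^p$. The quantity $\delta=\log(q^{|I|}/|S|)$ starts at 0 and is never negative. Until a leaf is reached, we proceed as follows.

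*Case 1: $|S|\ge4p\tau|S_{-i}|$ for all $i\in I$.* Each $w\in S$ determines the next bit of the protocol, through $x(w)$ or $y(w)$. Follow the more frequent bit and keep the points that produce it. Then repeatedly delete lines with fewer than $\tau$ points. These deletions remove at most $\tau\sum_i|S_{-i}|\le|S|/4$ points. A thick set of size at least $|S|/4$ remains, so $\delta$ grows by at most 2.

*Case 2: $|S|<4p\tau|S_{-i}|$ for some $i\in I$.* Query $z_i$.

If $z_i=1$, keep the points with the most frequent $i$th coordinate and delete that coordinate. The set remains thick and $\delta$ does not grow.

If $z_i=0$, color $[q]$ red and blue so that both colors occur in the $i$th coordinate of every $i$-line. A random coloring fails with probability at most $q^p2^{1-\tau}<1$. Replace $S$ by $S_{-i}$, which is thick. Each new point takes its $x$ from a red point of its line and its $y$ from a blue point. The invariant is preserved, and $\delta$ drops by at least $\log(q/(4p\tau))\ge1$.

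At a leaf, we output its value. To see that this is correct, consider any completion $z$ of the answers, and take any $w\in S$. By thickness, we can change the coordinates $i\in I$ with $z_i=0$ one at a time while staying in $S$, and obtain a point $w'$. The pair $(x(w),y(w'))$ reaches the leaf and has equality pattern $z$.

The changes in $\delta$ show that at most $2C$ answers are 0. □

LEMMA 6.3. *Every word program $P$ that decides $L_g$ satisfies $\mathit{lab}_P(N)=\Omega(N^{\alpha(g)}/\log N)$.*

PROOF. First, $Z(g^d)\ge D(g)^{d-1}$. Indeed, use (G2) to restrict each bottom copy of $g$ to the OR or NOR of two bits. Given a decision tree for $g^d$, answer the first query to each such pair with 0. The second bit then determines the corresponding variable of $g^{d-1}$, so we answer it by querying that variable. This computes $g^{d-1}$ with at most one query per answer 0.

Let $n=\mathit{lab}_P(N_d)$. We may assume $n\le N_d$. Number the pairs $(u,\sigma)$ of length $d$ by $v\in[p]$, and let $q=p^3$. Given $x,y\in[q]^p$, we form a $d$-input as follows. For the pair numbered $v$, set $a_{u,\sigma}=(v-1)q+x_v$, and put $(v-1)q+y_v$ in a cell of $E_u$ reserved for $\sigma$. The other cells hold 0. The keys $a_{u,\sigma}$ with $|u|<d$ are fixed distinct numbers between $pq+1$ and $pq+p$. All keys are at most $N_d^5$, and $z_v=1$ exactly when $x_v=y_v$.

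Bob owns the lists and their spare leaves, and Alice owns the rest of the backbone. Each knows the initial logs of the nodes they own. Only $c^d$ edges join the two parts, and both players keep copies of the logs at the endpoints of these edges.

The players start by exchanging the initial frames of these shared logs. Thereafter, the owner of the node holding the last frame extends the lace, which is possible by (K3). This player announces each change to a shared log, namely a new frame or the link from a frame to its successor. When the lace crosses to the other part, the other player takes over. The result is announced at the end.

Each shared log changes $O(n)$ times, and each announcement takes $O(\log N_d)$ bits. By (1) and Lemma 6.2, $D(g)^{d-1}=O(c^d\,n\log N_d)$, which proves the claim. □

*Main result of the section.* Combining Theorem 4.5 and Example 4.2 with Lemmas 5.1, 6.1 and 6.3 gives the following.

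THEOREM 6.4. *For every $\varepsilon>0$, there is a two-sided set $L$ of binary data trees, whose two automata store one key per state, such that:*

1. *every key-abstract program and every word program deciding $L$ has label size $\Omega(N^{1/2-\varepsilon})$;*
2. *every key-abstract program deciding $L$ makes $\Omega(N^{3/2-\varepsilon})$ key comparisons in the worst case.*

*There is also such a set with both automata unambiguous, for which the two bounds are $\Omega(N^{0.16})$ and $\Omega(N^{1.16})$.*

In particular, the procedure of [7, §8] cannot certify the memory safety, on all inputs, of any program in either class that decides one of these sets.

## 7 Checking Two-Sided Assertions with Square-Root Labels

This section shows that the exponents $1/2$ and $3/2$ are optimal for key-abstract programs. Fix equality SDTAs $\mathcal A_1$ and $\mathcal A_0$ on $k$-ary trees, for a set $L$ and its complement, each with at most $s$ keys per state.

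### 7.1 Threads

Let $T$ be an input with $N$ nodes. Its *positions* are the key fields of its nodes, and $\equiv$ relates the positions that hold equal keys. For an equivalence $\sim$ on positions, let $T_\sim$ be a tree with the shape and tags of $T$ in which two keys are equal exactly when their positions are related by $\sim$. Acceptance of $T_\sim$ does not depend on the choice of keys.

Consider an accepting run $\rho$ on such a tree. A *slot* is a key component of one of its states. The *scope* of a node consists of its positions, its slots, and the slots of its children. We *link* two members of a scope if they hold equal keys. The connected components of the links are the *threads* of $\rho$. Two distinct threads *meet* at a node if both intersect its scope. In that case they hold different keys.

Let $\mathit{Eq}(\rho)$ be the set of pairs of positions that lie in one thread. Let $\mathit{Neq}(\rho)$ be the set of pairs of positions that lie in two threads that meet.

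LEMMA 7.1. *Let $\rho$ be an accepting run of $\mathcal A_b$. If an equivalence $\sim$ contains $\mathit{Eq}(\rho)$ and is disjoint from $\mathit{Neq}(\rho)$, then $\mathcal A_b$ accepts $T_\sim$.*

PROOF. Keep the finite parts of the states. Give each thread that contains a position the key of its positions in $T_\sim$, and give every other thread its own fresh key. The equality pattern in every scope is unchanged, so all constraints still hold. □

### 7.2 The Algorithm

The algorithm maintains an equivalence $\approx$, contained in $\equiv$, that is generated by the equalities found so far. Let $B=\lceil\sqrt N\rceil$.

**Phase 1.** Partition $T$ into connected *pieces* by repeatedly cutting off a minimal subtree with at least $B$ nodes. Any remaining nodes form the last piece. Each piece has at most $kB$ nodes, and at most $B$ edges are cut. Compare all pairs of positions within each piece.

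**Phase 2.** Perform $2sB+1$ rounds of the following two steps.

1. Find the bit $b$ such that $\mathcal A_b$ accepts $T_\approx$, and an accepting run $\rho$. This is a finite search that uses no key of $T$. We call $b$ the *vote* of the round.
2. Since $\mathit{Eq}(\rho)$ is contained in $\approx$, all positions of a thread hold the same key in $T$. At every node, compare these keys for every two threads that meet there and contain positions. Add the equalities found to $\approx$.

The output is the majority vote.

LEMMA 7.2. *At most $sB$ votes are wrong.*

PROOF. Let $\rho^*$ be an accepting run of $\mathcal A_{b^*}$ on $T$ itself. Let $\approx^*$ be the equivalence generated by $\approx$ and $\mathit{Eq}(\rho^*)$, and define
$$\Phi=(\text{number of classes of}\approx)-(\text{number of classes of}\approx^*)\ \ge 0 .$$
Merging two classes of $\approx$ never increases $\Phi$. It decreases $\Phi$ if the two classes lie in the same class of $\approx^*$.

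*After Phase 1, $\Phi\le sB$.* Assign each link of $\rho^*$ to the piece of a node whose scope contains it. Only the slots of nodes just below a cut edge lie in the scopes of two pieces, and there are at most $sB$ of them. Split each such slot into two copies, one per piece.

Every component of the links now lies within a piece and holds a single key of $T$, so its positions are related by $\approx$. Add the pairs of $\approx$ as further edges. The components that contain positions then correspond to the classes of $\approx$. After the copies are glued back, they correspond to the classes of $\approx^*$. Each gluing reduces their number by at most one.

*Each wrong round decreases $\Phi$.* Consider the relations at the start of a round with vote $b\ne b^*$ and run $\rho$. The equivalence $\approx^*$ contains $\mathit{Eq}(\rho^*)$. It is contained in $\equiv$, and hence is disjoint from $\mathit{Neq}(\rho^*)$. By Lemma 7.1, $\mathcal A_{b^*}$ accepts $T_{\approx^*}$, so $\mathcal A_b$ rejects it.

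However, $\approx^*$ also contains $\mathit{Eq}(\rho)$. By Lemma 7.1 again, it must contain a pair from $\mathit{Neq}(\rho)$. This pair is not in $\approx$, because $\rho$ is a run on $T_\approx$. It is in $\equiv$, so step 2 discovers it. Adding this pair first decreases $\Phi$, and the other additions do not increase it. □

*Main result of the section.* We now lay out the algorithm on the input tree.

THEOREM 7.3. *Every two-sided set of $k$-ary data trees is decided by a key-abstract program that allocates no nodes, makes $O(N^{3/2})$ key comparisons, and has label size $O(\sqrt N)$. Besides keys and finite data, the program uses one unbounded integer variable, with finitely many computable operations on it.*

PROOF. The algorithm is correct by Lemma 7.2. The program moves a cursor over the tree. Each node has a parent pointer, set on the way down, and a constant number of scratch key fields.

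The integer variable encodes all observations made so far: tags, presence of children, and outcomes of comparisons. A computable function of this variable selects the next *command*. A command inspects the current node, moves to a neighbor, copies a key between a variable and the current node, compares two key variables, or returns the answer. By (K2), each command pushes $O(1)$ frames within constant distance of the cursor. It therefore suffices to issue $O(B)$ commands at each node.

One traversal records the shape and tags. For Phase 1, a second traversal pauses at each position and tours its piece with that key in hand. Each node lies on $O(B)$ such tours.

In a round of Phase 2, the nodes whose scopes intersect a given thread form a connected subtree. Each node belongs to $O(1)$ of these subtrees, because scopes have constant size. We traverse $T$ and pause at the top node of each thread that contains a position. From there we tour the subtree of the thread twice: once to fetch its key, and once to copy the key into a scratch field of every node. A further traversal performs the comparisons. Thus a round issues $O(1)$ commands at each node, and there are $O(B)$ rounds. □

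## 8 Related Work

SDTAs come from [6], and knitted-trees from [7, 8]. The authors of [7] observe that bounded labels confine their method to linear-time code. Our lower bounds concern an assertion rather than a given program, and they hold for all its implementations in the two classes considered. Bounding the information that crosses an edge goes back to the crossing sequences of Hennie [10].

Equality SDTAs are a form of register tree automata with guessing [11]. The closest results on two-sided properties concern words. Klin, Lasota and Toruńczyk [12] prove that a data language is deterministic if it and its complement have register automata without guessing. Bojańczyk, Lopez, Stefański and Yaghoubi [5] show that an unambiguous register automaton can be evaluated with constantly many messages across any single cut of a word. In contrast, the proof of Lemma 6.3 shows that on trees, many cuts taken together can require polynomial communication per cut, even when both automata are unambiguous.

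The function in Example 4.2 was derived in [1] from the Lugano process [3]. It was iterated there to separate causally ordered from causally indefinite queries, with a gap of $4^d$ against $3^d$. Our arrows adapt the pointer functions of Göös, Pitassi and Watson [9], in which a winning candidate points at a defect of each rival. Quadratic gaps between certificates and decision trees are classical, and nearly quadratic gaps are known for unambiguous certificates [2]. Those results bound the total size of a certificate. Our application needs at most one entry per column, which is what Lemma 4.3 supplies.

Phase 2 of our algorithm follows the idea of Blum and Impagliazzo [4] that testing a wrong certificate uncovers part of the right one. Their argument also gives $D(g)\le c^2$ for every gate, so Theorem 4.5 is optimal up to logarithmic factors. The potential $\Phi$ adapts the idea to transitive equalities, and Phase 1 reduces the number of rounds from $O(N)$ to $O(\sqrt N)$.

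## 9 Conclusions and Future Works

An assertion and its negation may both have one-key SDTAs, and yet no key-abstract or word program with bounded knitted-trees decides it. For key-abstract programs, the worst-case exponent over all two-sided equality assertions is exactly $1/2$ for label size and $3/2$ for key comparisons. Such assertions are therefore best given to a knitted-tree verifier as automata, since replacing them with checking code can put the program beyond its reach.

*Future work.* Theorem 7.3 relies on an unbounded integer, and we do not know whether word programs need an exponent larger than $1/2$. When both automata are unambiguous, our results place the exponent for key-abstract programs between $0.16$ and $1/2$. Gates with nearly quadratic decision-tree complexity whose thin certificates partition the inputs would close that gap.
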